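# Probabilities of causation: The price of identification under poolable assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities of causation cannot in general be computed without an assumption such as monotonicity, and monotonicity can be refuted by data. This paper asks how much refutability is unavoidable. We consider a binary outcome and all *poolable* assumptions, those that hold in a mixed population whenever they hold in its parts. For any bipartite system of contrasts, such as all one-factor changes among $k$ binary causes, we find exactly the largest fraction of risk tables that a poolable assumption can admit while confining each probability of necessity and sufficiency to an interval of length $\varepsilon$. For $\varepsilon=0$ a form of monotonicity is optimal, though with two or more causes it is not the usual form. For causes with a fixed number of levels, we find the exponential rate of this fraction as the number of causes grows. Finally, we show that in this limit, assumptions that restrict only the functional form of the mechanism are all-or-nothing. Narrowing the worst-case interval by any fixed amount costs as much, to exponential order, as point identification.

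## 1 Introduction

An experiment reveals how often a disease occurs with and without an exposure. It does not usually reveal how many individuals would fall ill if exposed and stay healthy otherwise. Pearl (1999) called this proportion the probability of necessity and sufficiency (PNS), related it to the probabilities of necessity (PN) and sufficiency (PS), and gave two routes to identifying it. One is monotonicity. The other is a mechanism, such as the Noisy-OR, whose response functions are few enough for their distribution to be recovered from the data.

Both routes constrain the data. Pearl observed, in particular, that monotonicity implies the test

$$P(y_x)\ge P(y)\ge P(y_{x'}). \tag{1}$$

Is such a test peculiar to monotonicity? Could a better assumption deliver the probabilities of causation while excluding fewer data sets? And how much would be saved by settling for narrow bounds?

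These questions become precise once we notice a property shared by the two routes. Neither requires independence among the background factors of the outcome, a point Pearl stresses when comparing his results with earlier ones. Consequently, an assumption of either kind that holds for men and for women also holds for the two groups combined. We call an assumption with this property *poolable*. It can be applied without first finding every source of heterogeneity in the population.

We attach two numbers to a poolable assumption about a binary outcome. Its *width* is the largest uncertainty it leaves in the PNS values of interest. Its *scope* is the fraction of conceivable experimental results compatible with it. The paper establishes the following.

1. **An exact trade-off.** When the contrasts of interest form a bipartite graph, we determine the largest scope at every width (Section 3). One consequence is that (1) is as mild as any test can be. Among poolable assumptions that identify PN and PS from combined experimental and nonexperimental data, none admits a larger volume of data than monotonicity.

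2. **Many-valued causes.** For one-factor contrasts among $k$ causes with $q$ levels, we determine the exponential rate of the largest scope when either $k$ or $q$ grows and the other is fixed (Section 5).

3. **A dichotomy for functional assumptions.** For fixed $q$ and large $k$, general poolable assumptions gain scope gradually as the permitted width increases. Assumptions that only specify the possible response functions gain nothing, to exponential order, until the width reaches its assumption-free value of $1/2$ (Section 6).

## 2 Populations and Assumptions

### 2.1 Definitions: Contrasts, pooling, width and scope

Let $Y$ be binary, and let $\mathcal X$ be a set of $n$ *conditions*, each a setting of the causes of $Y$. Every state $u$ of the background variables induces a *response function* $x\mapsto Y_x(u)$. A *population* is a probability distribution $P$ over response functions. We write $y_x$ for the event $Y_x=1$ and $y'_x$ for its complement.

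An experiment supplies the *risk table* $p=(P(y_x))_{x\in\mathcal X}\in[0,1]^n$. The quantities we seek are

$$PNS(x,z)=P(y_x,y'_z).$$

Under exogeneity the risk table is also available from observation, and the corresponding PN and PS are $PNS(x,z)/p_x$ and $PNS(x,z)/(1-p_z)$ [Pearl, 1999, Theorem 2]. Since $PNS(x,z)-PNS(z,x)=p_x-p_z$, the order of the two conditions does not matter for identification.

**Definition 1** (*Contrast graph*)
*A contrast graph $G$ has vertex set $\mathcal X$ and an edge $xz$ for each pair whose PNS is of interest. In the* factorial graph *$G_{k,q}$, the vertices are the $n=q^k$ settings of $k$ causes with $q\ge2$ levels each, and two settings are adjacent when they differ in exactly one cause.*

Thus $G_{k,q}$ asks for the PNS of each cause at each setting of the others. It is regular of degree $d=k(q-1)$. Coloring a setting by the sum of its levels modulo $q$ gives adjacent settings different colors. In particular, $G_{k,2}$ is bipartite.

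**Definition 2** (*Poolable and functional assumptions*)
*An assumption is a nonempty set $\mathcal A$ of populations. It is* poolable *if it is convex. It is* functional *if it equals $\mathcal A_S$, the set of all populations supported on some set $S$ of response functions.*

Every functional assumption is poolable. A structural equation $y=f(x,u)$ with $f$ known and $P(u)$ unrestricted is a functional assumption.

**Definition 3** (*Width and scope*)
*The* width *of $\mathcal A$ on $G$ is the supremum of $|PNS_P(x,z)-PNS_{P'}(x,z)|$ over edges $xz$ and over populations $P,P'\in\mathcal A$ with the same risk table. The* scope *of a poolable $\mathcal A$ is the volume of the set of risk tables of its members.*

Width zero means identification. With no assumption, $PNS(x,z)$ ranges from $\max(0,p_x-p_z)$ to $\min(p_x,1-p_z)$, so the width is $1/2$ and the scope is $1$. We take $0\le\varepsilon\le1/2$ throughout.

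### 2.2 The role of pooling

Without poolability there is no trade-off. Assuming that the potential outcomes are independent gives $PNS(x,z)=p_x(1-p_z)$ and excludes no table. But this assumption holds in a population of doomed individuals and in a population of immune ones. For an equal mixture of the two the formula gives $1/4$, although nobody responds to anything.

An investigator who believes such an assumption only within unobserved strata is really assuming its convex hull. Our results apply to that hull.

### 2.3 Relation to earlier work

Most earlier work starts from an assumption and derives its consequences. Tian and Pearl (2000) obtained sharp bounds with and without monotonicity. Mueller and Pearl (2023) relaxed monotonicity to "$\varepsilon$-limited harm," and Li et al. (2023) studied identification to within a tolerance. Hashimoto et al. (2026) treat a broad family of relaxed monotonicity conditions, all of them linear constraints and hence poolable.

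The closest work is that of Koch and Imai (2026). Extending Pearl's invertibility condition and a rank condition of Heckman and Pinto (2018), they characterize what any given functional assumption identifies. When it identifies the whole joint distribution, they derive its sharp testable implications and bound the number of its response functions. We instead optimize over assumptions, including those that are not functional and those that give only bounds.

Measuring a theory by the fraction of outcomes it permits follows Selten (1991). The polytopes that appear at $\varepsilon=0$ are those of Stanley (1986).

## 3 Width and Scope: An Exact Trade-off

### 3.1 Notation and basic relationships

It is convenient to work with signs. Put $F_x=2Y_x-1$, $m_x=E[F_x]=2p_x-1$ and $c_{xz}=E[F_xF_z]$. Then

$$PNS(x,z)=\tfrac14(1+m_x-m_z-c_{xz}). \tag{2}$$

The four inequalities $E[(1\pm F_x)(1\pm F_z)]\ge0$ read

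$$|m_z+c_{xz}|\le1+m_x,\qquad |m_z-c_{xz}|\le1-m_x. \tag{3}$$

For a poolable $\mathcal A$, let $K\subseteq[-1,1]^n$ be the convex set of its vectors $m$. The scope is $2^{-n}\mathrm{vol}(K)$.

**Lemma 1** *If $\mathcal A$ is poolable and has width at most $\varepsilon$ on $G$, then for each edge $xz$ there is an affine function $L_{xz}$ on $\mathbb R^n$ such that every population in $\mathcal A$ satisfies*

$$|c_{xz}-L_{xz}(m)|\le2\varepsilon. \tag{4}$$

This is the classical principle that affine rules are optimal for recovering a linear functional on a convex set (see Donoho (1994)). For functional assumptions and $\varepsilon=0$ it is a case of Theorem 2 of Koch and Imai (2026). Note that $L_{xz}$ may involve every entry of the table.

**Proof of Lemma 1:**
The sets

$$A^-=\{(m(P),t):P\in\mathcal A,\ t<c_{xz}(P)-2\varepsilon\},\qquad A^+=\{(m(P),t):P\in\mathcal A,\ t>c_{xz}(P)+2\varepsilon\}$$

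are convex, and by (2) they are disjoint. Hence some nonconstant affine function $\alpha t-g(m)$ on $\mathrm{aff}(K)\times\mathbb R$ is nonpositive on $A^-$ and nonnegative on $A^+$. Both sets project onto $K$, so $\alpha=0$ would force $g=0$ on $\mathrm{aff}(K)$. Letting $t\to\infty$ then shows $\alpha>0$, and $L_{xz}=g/\alpha$ satisfies (4). □

### 3.2 The largest scope on a bipartite graph

Let $U_x$, $x\in\mathcal X$, be independent and uniform on $[0,1]$, and define

$$v(G,\varepsilon)=\Pr(U_x+U_z\le1+2\varepsilon\ \text{ for every edge }xz).$$

**Definition 4** (*Balance and alternating monotonicity*)
*The* balance *assumption $\mathcal B_\varepsilon$ states that $|P(Y_x\ne Y_z)-\frac12|\le\varepsilon$ on every edge, or equivalently that $|c_{xz}|\le2\varepsilon$. If $G$ is bipartite with parts $\mathcal X_0$ and $\mathcal X_1$,* alternating monotonicity *states that $Y_x\le Y_z$ on every edge with $x\in\mathcal X_0$ and $z\in\mathcal X_1$.*

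Balance is poolable and has width at most $\varepsilon$, by (2). Alternating monotonicity is functional and has width zero.

**Theorem 1** (*Largest scope at a given width*)
*If $G$ is bipartite, every poolable assumption of width at most $\varepsilon$ on $G$ has scope at most $v(G,\varepsilon)$. The bound is attained by $\mathcal B_\varepsilon$ and, for $\varepsilon=0$, by alternating monotonicity.*

Among assumptions that impose a direction of monotonicity on each edge, the optimality of the alternating direction amounts to a theorem of Stachowiak (1988) on linear extensions. Theorem 1 shows that nothing is gained by going beyond monotonicity, or by letting the formula for one contrast borrow from other parts of the table.

The argument is not tied to the uniform measure on all tables.

**Corollary 1** *Let $G$ be bipartite, and consider a box of risk tables with side lengths $b_x>0$. A poolable assumption of width at most $\varepsilon$ admits at most the fraction*

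$$\Pr(b_xU_x+b_zU_z\le1+2\varepsilon\ \text{ for every edge }xz)$$

*of this box. If the box is centered at $(\frac12,\dots,\frac12)$, then $\mathcal B_\varepsilon$ attains the bound.*

Hence $\mathcal B_\varepsilon$ is optimal under every prior that makes the risks independent with unimodal densities symmetric about $1/2$, since such priors are mixtures of centered boxes. The corollary also marks the limits of the phenomenon. It imposes no cost if each risk is known beforehand to lie in an interval of length $1/2$.

**Proof of Theorem 1 and Corollary 1:**
In the coordinates $m$, the box is a product of intervals $I_x\subseteq[-1,1]$ of lengths $2b_x$. The theorem is the case $b_x=1$. We must show that the part of $K$ in the box has volume at most that of

$$K^*=\{m:\ |m_x|\le b_x\text{ for all }x,\ \ |m_x|+|m_z|\le1+2\varepsilon\text{ for every edge }xz\}.$$

Write $m=(t,s)$, with $t$ indexed by $\mathcal X_0$ and $s$ by $\mathcal X_1$. Write $L_{xz}(t,s)=a_{xz}(t)+\Lambda_{xz}(s)$ with $\Lambda_{xz}$ linear. By (3) and (4), each point of $K$ satisfies, for every edge with $x\in\mathcal X_0$ and $z\in\mathcal X_1$,

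$$|s_z+\Lambda_{xz}(s)+a_{xz}(t)|\le1+t_x+2\varepsilon,\qquad |s_z-\Lambda_{xz}(s)-a_{xz}(t)|\le1-t_x+2\varepsilon. \tag{5}$$

Fix $t\in\prod_{x\in\mathcal X_0}I_x$, and let $D_t$ be the set of $s\in\prod_{z\in\mathcal X_1}I_z$ satisfying (5). This is an intersection of slabs. Let $D_t^*$ be the intersection of the same slabs, each translated so as to be centered at the origin:

$$|s_z|\le b_z,\qquad |s_z+\Lambda_{xz}(s)|\le1+t_x+2\varepsilon,\qquad |s_z-\Lambda_{xz}(s)|\le1-t_x+2\varepsilon. \tag{6}$$

Then $\frac12(D_t-D_t)\subseteq D_t^*$, and the Brunn–Minkowski inequality gives $\mathrm{vol}(D_t)\le\mathrm{vol}(D_t^*)$. It therefore suffices to bound the volume of the set of pairs $(t,s)$ with $s\in D_t^*$.

Now fix $s$ instead. Conditions (6), together with $t_x\in I_x$, confine each $t_x$ to an interval. Its length is at most $2b_x$. If it is nonempty, then for each neighbor $z$ its length is also at most

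$$2+4\varepsilon-|s_z+\Lambda_{xz}(s)|-|s_z-\Lambda_{xz}(s)|\ \le\ 2(1+2\varepsilon-|s_z|).$$

The least of these bounds is exactly the length of the range of $t_x$ in the section of $K^*$ at $s$. That section is a box, so integrating over $s$ proves the upper bound.

For attainment, take $m\in K^*$ and a single uniform variable $U$ on $[0,1]$. Call $x\in\mathcal X_0$ active if $U\le|m_x|$, and call $z\in\mathcal X_1$ active if $U\ge1-|m_z|$. At an active condition, let $F$ equal the sign of the corresponding entry of $m$. At the other conditions, use independent fair signs. Then $E[F]=m$, and on each edge

$$|c_{xz}|=\max(0,|m_x|+|m_z|-1)\le2\varepsilon.$$

So $\mathcal B_\varepsilon$ admits all of $K^*$.

Finally, alternating monotonicity admits every table with $p_x\le p_z$ on the edges, by taking $Y_x=1$ exactly when $U\le p_x$. Replacing $p_z$ by $1-p_z$ on $\mathcal X_1$ shows that these tables have volume $v(G,0)$. □

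### 3.3 Optimality under non-exogeneity

Let $X$ be a single binary cause with values $x$ and $x'$, possibly confounded with $Y$. An assumption is now a set of joint distributions of $(X,Y_x,Y_{x'})$. The data are $P(X,Y)$, $P(y_x)$ and $P(y_{x'})$. For a fixed value of $P(x)\in(0,1)$, these data are affinely equivalent to the four numbers

$$P(y_x|x),\quad P(y_{x'}|x),\quad P(y_x|x'),\quad P(y_{x'}|x'), \tag{7}$$

which vary freely in $[0,1]^4$.

**Corollary 2** *For each value of $P(x)\in(0,1)$, a poolable assumption that identifies PN and PS from these data, wherever they are defined, admits at most one quarter of the data by volume. Monotonicity admits exactly one quarter.*

**Proof of Corollary 2:**
Form four conditions, one for each entry of (7), and join the two that belong to the same stratum of $X$. Consider the populations on these conditions whose two pair marginals are the distributions of $(Y_x,Y_{x'})$ given $x$ and given $x'$, under some member of the assumption with the given $P(x)$. Conditioning is affine when $P(x)$ is fixed, so these populations form a convex set.

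The PNS values on the two edges are $PN\cdot P(y|x)$ and $PS\cdot P(y'|x')$, read as zero when the second factor vanishes. The width is therefore zero, and Theorem 1 for two disjoint edges gives the bound $1/4$.

Monotonicity identifies PN and PS [Pearl, 1999, Theorem 4]. It admits exactly the data with $P(y_x|x)\ge P(y_{x'}|x)$ and $P(y_x|x')\ge P(y_{x'}|x')$. These are the inequalities (1), and they leave volume $1/4$. □

## 4 Examples and Applications

### 4.1 Example-1: One exposure

For a single contrast,

$$v(G,\varepsilon)=1-\tfrac12(1-2\varepsilon)^2.$$

Every poolable assumption of width below $1/2$ is therefore refutable, and every identifying one excludes at least half of the tables.

The assumption that at most a proportion $\varepsilon$ of individuals violate monotonicity has width $\varepsilon$ and scope $1-\frac12(1-\varepsilon)^2$. It is optimal only at $\varepsilon=0$, since balance achieves the same scope at half the width.

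### 4.2 Example-2: Several binary exposures

On $G_{k,2}$ we can compare the optimum with ordinary monotonicity in each cause, and with the Noisy-OR

$$Y=U_0\vee\bigvee_i(X_i\wedge U_i),$$

in which the binary variables $U_i$ may be dependent. Both have width zero.

| Causes | Noisy-OR | Ordinary monotonicity | Largest possible scope |
|---|---|---|---|
| $k=1$ | $1/2$ | $1/2$ | $1/2$ |
| $k=2$ | $1/24$ | $1/12$ | $1/6$ |
| $k=3$ | $1/40320$ | $1/840$ | $1/56$ |

Table 1: Scopes of poolable assumptions of width zero on $G_{k,2}$.

The Noisy-OR has $n+1$ response functions. One is the constant $1$, and the others differ from it by the products $\prod_{i\in T}(1-x_i)$, $T\subseteq\{1,\dots,k\}$. Suitably ordered, these products form a triangular matrix with unit diagonal, so the scope is $1/n!$.

For the other two columns we count the orderings of the $n$ risks that respect the required inequalities, and divide by $n!$. The counts are $1,2,48$ for ordinary monotonicity and $1,4,720$ for alternating monotonicity.

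Ordinary monotonicity falls short for every $k\ge2$. By Stanley (1986), its scope is the probability that independent uniform variables $U_x$ sum to at most $1$ along every chain of settings. When there are chains of three settings, this is strictly less than $v(G_{k,2},0)$.

### 4.3 Example-3: A three-arm trial

Let $G$ be a triangle, and assume that $Y_1+Y_2+Y_3$ is even. The four permitted response functions are affinely independent, so the width is zero. They span a tetrahedron of volume $1/3$. Since $v(G,0)=1/4$, Theorem 1 fails without bipartiteness.

Applying the theorem to two of the three edges gives the upper bound $1/3$. The parity assumption is therefore optimal, with twice the scope of $Y_1\le Y_2\le Y_3$.

## 5 Scope in Non-bipartite Designs

### 5.1 Causes with several levels

Let $w_q(\varepsilon)$ be the largest value of $E[T]/q$ over random variables $T\in\{-q,-q+2,\dots,q\}$ satisfying

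$$E[T^2]\le\beta,\qquad\text{where }\beta=q+2\varepsilon q(q-1).$$

Choose $j\equiv q\pmod 2$ with $0\le j\le q-2$ and $j^2\le\beta\le(j+2)^2$. The inequality $(T-j)(T-j-2)\ge0$ gives

$$w_q(\varepsilon)=\frac{\beta+j(j+2)}{2q(j+1)}, \tag{8}$$

with the maximum attained by a variable supported on $\{j,j+2\}$ and having $E[T^2]=\beta$. Its variance is at most $1$, so $w_q(\varepsilon)\to\sqrt{2\varepsilon}$ as $q\to\infty$.

**Theorem 2** (*Exponential rate of the largest scope*)
*Let $\mathrm{Sc}(k,q,\varepsilon)$ be the supremum of the scopes of poolable assumptions of width at most $\varepsilon$ on $G_{k,q}$, and let $n=q^k$. The assumption $\mathcal B_\varepsilon$ has scope at least $w_q(\varepsilon)^n$. Moreover, for fixed $\varepsilon$,*

$$\lim_{k\to\infty}\mathrm{Sc}(k,q,\varepsilon)^{1/n}=w_q(\varepsilon)\quad(q\text{ fixed}),\qquad \lim_{q\to\infty}\mathrm{Sc}(k,q,\varepsilon)^{1/n}=\sqrt{2\varepsilon}\quad(k\text{ fixed}).$$

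In words, the best assumption admits about as many tables as if each risk were confined to an interval of length $w_q(\varepsilon)$. By (8), this length is $\frac12+\varepsilon$ for two, three and four levels alike. At $\varepsilon=0$ it is $2/5$ for five levels, and $1/\sqrt q$ whenever $q$ is a square.

The proof uses two lemmas. The first shows that an assumption of large scope must let the risks follow a sparse random pattern of pushes up and down. It rests on the conditional quantile transformation of Rosenblatt (1952). Logarithms are natural, and $h$ is the binary entropy function.

**Lemma 2** *Let $\mathcal A$ be poolable with scope at least $\lambda^n$, where $\lambda>0$, and let $0<\eta<1$. There are jointly distributed vectors $\sigma$ and $F$ such that:*

1. *the $\sigma_x$ are independent, equal to $1$ and $-1$ with probability $\eta/2$ each, and to $0$ otherwise;*
2. *given any value of $\sigma$, the distribution of $F$ is a population in $\mathcal A$;*
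3. *$\frac1n\sum_xE[\sigma_xF_x]\ge\eta\lambda_\eta$, where $\lambda_\eta=(\lambda e^{-h(\eta)})^{1/(1-\eta)}$.*

Note that $\lambda_\eta\to\lambda$ as $\eta\to0$.

**Proof of Lemma 2:**
Order the conditions, and let $M$ be uniform on $K$. Given the earlier coordinates, $M_x$ has a density on $[-1,1]$. Let the interval between its $\eta/2$ and $1-\eta/2$ quantiles have length $2D_x$. Set $\sigma_x=-1$, $0$ or $1$ according as $M_x$ falls below, in or above this interval. This gives the first property, and also $E[\sigma_xM_x]\ge\eta E[D_x]$.

Given the earlier coordinates, the differential entropy of $M_x$ is at most $h(\eta)+(1-\eta)\log(2D_x)+\eta\log2$. The chain rule and Jensen's inequality yield

$$\log(2\lambda)\le\tfrac1n\log\mathrm{vol}(K)\le h(\eta)+\log2+(1-\eta)\log\Big(\tfrac1n\sum_xE[D_x]\Big).$$

Thus the average of $E[D_x]$ is at least $\lambda_\eta$. By convexity $E[M|\sigma]\in K$, so for each value of $\sigma$ we may draw $F$ from a population in $\mathcal A$ with this mean. Then $E[\sigma_xF_x]=E[\sigma_xM_x]$. □

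The second lemma says that affine functions of $n$ variables cannot track many more than $n$ orthogonal signals.

**Lemma 3** *Let $M$ be a bounded random vector in $\mathbb R^n$. Let $\varphi_e$ be pairwise orthogonal random variables with $|\varphi_e|\le\Gamma$, and let $L_e$ be affine functions with $|L_e(M)|\le2$. Then*

$$\sum_e\big(E[\varphi_eL_e(M)]\big)^2\le8\Gamma^2n.$$

**Proof of Lemma 3:**
The affine functions of $M$ have an orthonormal basis $\{g_i\}$ with at most $n+1\le2n$ members. By the Cauchy–Schwarz inequality, $(E[\varphi_eL_e(M)])^2\le4\sum_i(E[\varphi_eg_i])^2$. By Bessel's inequality, $\sum_e(E[\varphi_eg_i])^2\le\Gamma^2$ for each $i$. □

**Proof of Theorem 2:**
For the lower bound, let $T$ attain (8). Given $T$, let $Z$ be uniform among the vectors in $\{-1,1\}^q$ with sum $T$. Then $E[Z_i]=w_q(\varepsilon)$, and $E[Z_iZ_{i'}]=2\varepsilon$ for $i\ne i'$.

Given $m$ with all $|m_x|\le w_q(\varepsilon)$, take signs $\tau_x$ with means $m_x/w_q(\varepsilon)$, independent of each other and of $Z$. Put $F_x=\tau_xZ_{i(x)}$, where $i(x)$ is the color of $x$. Then $E[F]=m$ and $|c_{xz}|\le2\varepsilon$ on every edge. So $\mathcal B_\varepsilon$ has scope at least $w_q(\varepsilon)^n$.

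For the upper bounds, suppose that poolable assumptions of width at most $\varepsilon$ and scope at least $\lambda^n$ exist along a sequence of factorial graphs with $d\to\infty$. Fix $\eta$ and an integer $r\ge2$ such that $r\le q$ along the sequence, and take $(\sigma,F)$ from Lemma 2.

Call a set of $q$ conditions that differ in only one cause a *line*. Choose $C$ uniformly among the $r$-element subsets of lines. Then draw $(\sigma,F)$ conditionally on $\sigma_x\ne0$ for all $x\in C$, and put

$$T=\sum_{x\in C}\sigma_xF_x\in\{-r,-r+2,\dots,r\}.$$

We express the first two moments of $T$ through the unconditioned distribution of $(\sigma,F)$.

*First moment.* By the symmetry of the graph, $E[T]/r$ is the average over $x$ of $\eta^{-1}E[\sigma_xF_xW_x]$, where $W_x$ is the average over $C\ni x$ of $\prod_{z\in C\setminus\{x\}}(|\sigma_z|/\eta)$. The variable $W_x$ has mean $1$ and is independent of $\sigma_x$.

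Two independently chosen sets $C\ni x$ share another element with probability at most $(r-1)^2/d$. Hence $\mathrm{Var}(W_x)\le\eta^{1-r}(r-1)^2/d$. Replacing $W_x$ by $1$ changes each term by at most $E|W_x-1|=o(1)$, so

$$E[T]/r\ge\lambda_\eta-o(1).$$

*Second moment.* Likewise, $(E[T^2]-r)/(r(r-1))$ is the average over edges $xz$ of $E[\varphi_{xz}F_xF_z]$, where

$$\varphi_{xz}=\eta^{-r}\sigma_x\sigma_z\cdot\operatorname*{avg}_{C\supseteq\{x,z\}}\ \prod_{z'\in C\setminus\{x,z\}}|\sigma_{z'}|.$$

These variables satisfy $E|\varphi_{xz}|=1$ and $|\varphi_{xz}|\le\eta^{-r}$. They are orthogonal, because the $\sigma_x$ are independent and symmetric. With $M=E[F|\sigma]$, Lemma 1 gives $|L_{xz}(M)|\le2$ and

$$E[\varphi_{xz}F_xF_z]\le2\varepsilon+E[\varphi_{xz}L_{xz}(M)].$$

There are $nd/2$ edges, so by Lemma 3 the last term averages to at most $4\eta^{-r}/\sqrt d$. Thus

$$E[T^2]\le r+2\varepsilon r(r-1)+o(1).$$

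The inequality that gave (8) now gives $\lambda_\eta\le w_r(\varepsilon)$. Letting $\eta\to0$, we obtain $\lambda\le w_r(\varepsilon)$. For fixed $q$, take $r=q$. For $q\to\infty$, the bound holds for every $r$, and we let $r\to\infty$. □

### 5.2 Identifying every contrast

When all pairs of conditions are of interest and $\varepsilon=0$, Theorem 2 says only that the rate is zero. The decay can be found more precisely.

**Theorem 3** *A poolable assumption of width zero on the complete graph has scope at most $\omega_n$, the volume of the $n$-dimensional unit ball. For $k$ binary causes and $n=2^k$, the mechanism*

$$Y=U_0\vee XOR(X_1\wedge U_1,\dots,X_k\wedge U_k), \tag{9}$$

*with $P(u)$ unrestricted, has width zero on the complete graph and scope $2^{1-n}n^{n/2}/n!$.*

The $n$th roots of these two quantities are asymptotic to $\sqrt{2\pi e/n}$ and $e/(2\sqrt n)$. The mechanism (9) is thus within a constant factor of optimal for each entry of the table. The corresponding root for the Noisy-OR is only about $e/n$, although the two mechanisms have equally many response functions.

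**Proof of Theorem 3:**
We may assume $\mathrm{vol}(K)>0$. As in Stein (1956), the integral of $\mathrm{vol}(K\cap(2a-K))$ over $a\in K$ is $2^{-n}\mathrm{vol}(K)^2$. So for some $a\in K$, the set $\{\delta:a\pm\delta\in K\}$ has volume at least the scope.

Since the width is zero, all populations in the assumption with mean $a$ give $F$ the same covariance matrix $\Sigma$. Pooling, in equal parts, two populations with means $a\pm\delta$ shows that $\Sigma-\delta\delta^{\mathsf T}$ is positive semidefinite. Hence $\delta$ lies in the image of the unit ball under $\Sigma^{1/2}$. The diagonal entries of $\Sigma$ are at most $1$, so $\det\Sigma\le1$, and this image has volume at most $\omega_n$.

The response functions of (9) are $0$, $1$ and $(1-\chi)/2$, where $\chi$ runs over the nonconstant rows of the Sylvester–Hadamard matrix of order $n$. That matrix has determinant $\pm n^{n/2}$. The $n+1$ functions therefore span a simplex of the stated volume, and each table in the simplex determines their weights. □

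## 6 From Poolable to Functional Assumptions

### 6.1 The number of response functions

Pearl (1999, Section 5) attributes the identifiability of the Noisy-OR to its redundancy, as distinct from its monotonicity. The following count shows that monotonicity and the Noisy-OR are extreme cases of the same constraint. Recall that a set of vertices is *independent* if it contains no edge.

**Theorem 4** *For any contrast graph $G$, the largest size of a set $S$ for which $\mathcal A_S$ has width zero equals the number of independent sets of $G$.*

The complete graph has $n+1$ independent sets, which is the Noisy-OR's count. Koch and Imai (2026, Corollary 1) obtain this bound under the requirement that the entire joint distribution be identified.

If instead $G$ joins every two comparable settings of $k$ binary causes, its independent sets are the antichains. These are in bijection with the monotone functions. For those contrasts, then, no identifying functional assumption allows more response functions than ordinary monotonicity does.

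**Proof of Theorem 4:**
We use degree reduction, as in Smolensky (1997). Every real function on $S$ is a multilinear polynomial in the signs $F_x$. Lemma 1, applied to populations concentrated on one response function, gives $F_xF_z=L_{xz}(F)$ on $S$ for each edge. A monomial containing an edge therefore agrees on $S$ with a polynomial of lower degree. By induction, the monomials indexed by independent sets span all functions on $S$, which bounds $|S|$.

Conversely, let $S$ consist of the indicators of independent sets. Then $PNS(x,z)=p_x$ on every edge. □

### 6.2 All or nothing

Theorem 2 shows that tolerating a small width buys exponentially more scope. One might expect to obtain such a gain by allowing a somewhat richer mechanism. With many causes, this is impossible.

**Theorem 5** (*No exponential gain from approximate identification*)
*Fix $q\ge2$ and $0\le\varepsilon<1/2$, and let $k\to\infty$. Among functional assumptions $\mathcal A_S$ of width at most $\varepsilon$ on $G_{k,q}$, the largest scope is $(1/q+o(1))^n$, and the largest value of $|S|$ is $2^{(1/q+o(1))n}$. Both rates are attained at width zero.*

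For example, with many binary causes, balance achieves scope at least $0.6^n$ at width $0.1$. A functional assumption with that scope has width tending to $1/2$. For some table and some contrast, it leaves nearly the whole interval $[0,\frac12]$ open. For $q\ge3$, the two kinds of assumption differ even at width zero, since $w_q(0)>1/q$.

The reason is that a functional assumption is inherited by every subpopulation, including those selected by their potential outcomes. The next lemma, proved in Appendix A, exploits this. Given a set $R$ of conditions and the value of $F_R=(F_x)_{x\in R}$, define the set of conditions that remain uncertain:

$$N=\{x:\ \theta\le P(F_x=1\mid F_R)\le1-\theta\}.$$

**Lemma 4** *Fix $q\ge2$, $\varepsilon<1/2$, $0<\theta<1/2$ and $\delta>0$. For all sufficiently large $k$ the following holds. If $\mathcal A_S$ has width at most $\varepsilon$ on $G_{k,q}$, then for every population on $S$ there is a set $R$ with $|R|\le\delta n$ and $E|N|\le(1/q+\delta)n$.*

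**Proof of Theorem 5:**
For the lower bounds, let $S$ consist of the indicators of independent sets, so that the width is zero. The subsets of one color class give $|S|\ge2^{n/q}$. Any table in $[0,1/q]^n$ is obtained by choosing a color uniformly, setting $Y_x=1$ with probability $qp_x$ in that class, and setting $Y_x=0$ elsewhere.

To bound $|S|$ from above, apply Lemma 4 to the uniform population on $S$. Writing $H$ for entropy,

$$\log|S|\le H(F_R)+\sum_xH(F_x|F_R)\le n\big[(1/q+2\delta)\log2+h(\theta)\big].$$

Here $\delta$ and $\theta$ can be taken arbitrarily small.

Now suppose the scope is at least $\lambda^n$ for infinitely many $k$. Take $(\sigma,F)$ from Lemma 2, and apply Lemma 4 to the marginal distribution of $F$. Let $\hat F_x$ be a most probable value of $F_x$ given $F_R$. Put $g_x=|\sigma_x|$ if $x\in N$, and $g_x=\sigma_x\hat F_x$ otherwise. Then

$$E[\sigma_xF_x]\le E[g_x]+2\theta.$$

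The variable $g_x$ is a function of $(\sigma_x,F_R)$ with $|g_x|\le1$. Its mean would be $\eta P(x\in N)$ if $\sigma_x$ and $F_R$ were independent. Writing $I$ for mutual information, Pinsker's inequality gives

$$E[g_x]\le\eta P(x\in N)+\sqrt{2I(\sigma_x;F_R)}.$$

Since the $\sigma_x$ are independent, $\sum_xI(\sigma_x;F_R)\le H(F_R)\le\delta n$. Averaging over $x$, we obtain

$$\eta\lambda_\eta\le\eta(1/q+\delta)+\sqrt{2\delta}+2\theta.$$

Letting $\delta,\theta\to0$ and then $\eta\to0$ gives $\lambda\le1/q$. □

## 7 Conclusion

For a binary outcome, every poolable assumption that narrows the worst-case bounds on PNS can be contradicted by data. On bipartite systems of contrasts we have found exactly how much data it must exclude. For a single cause, monotonicity excludes no more than identification requires, whether the data are experimental or combine experimental and nonexperimental studies. For many causes, the form of the assumption matters. Statements about population proportions can exchange precision for scope gradually, while statements about functional form cannot, to exponential order.

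Scope measures what an assumption rules out, and should not be confused with plausibility. Balance and alternating monotonicity serve as benchmarks, and subject-matter knowledge will often favor a more restrictive assumption. Width is a worst case, so an assumption of large width may still be informative at a particular table.

Theorems 2 and 5 are asymptotic, and their proofs give no useful upper bounds for small designs. The exact optimum on general non-bipartite graphs, and the case of outcomes with more than two values, remain open.

## A APPENDIX: Proof of Lemma 4

Write $e(J)$ for the number of edges within a set $J$ of conditions, and put $\kappa=\theta^2(1-2\varepsilon)/2$. We first show that outcomes that are uncertain and nearly independent can span few edges. We then produce near-independence by conditioning on a random set, a device used by Montanari (2008) and Raghavendra and Tan (2012).

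**Step 1: Nearly independent outcomes span few edges.** Let $F$ be drawn from any population on $S$. Suppose it is coupled with mutually independent signs $Q_x$, $x\in J$, each taking both values with probability at least $\theta$, and that $P(F_x\ne Q_x)\le\kappa$ for all $x\in J$. We claim that

$$e(J)\le C_0n,\qquad C_0=\frac{2}{\theta^4(1-2\varepsilon)^2}. \tag{10}$$

Let $\pi_x$ be the distribution of $Q_x$, and put $\psi_x=Q_x/(2\pi_x(Q_x))$. Then $E[\psi_x]=0$, $E|\psi_x|=E[\psi_xQ_x]=1$ and $|\psi_x|\le1/(2\theta)$. The products $\varphi_{xz}=\psi_x\psi_z$, over edges in $J$, are orthogonal and bounded by $1/(4\theta^2)$. They satisfy $E|\varphi_{xz}|=E[\varphi_{xz}Q_xQ_z]=1$.

Replacing $Q_xQ_z$ by $F_xF_z$ changes the last expectation by at most $\kappa/\theta^2$. Lemma 1, applied to point masses, gives $|F_xF_z-L_{xz}(F)|\le2\varepsilon$ on $S$. Hence

$$E[\varphi_{xz}L_{xz}(F)]\ge1-\kappa/\theta^2-2\varepsilon=(1-2\varepsilon)/2.$$

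Lemma 3 with $M=F$ now yields (10).

**Step 2: Conditioning makes a random block nearly independent.** Fix an integer $\ell\ge2$ and put $B=\ell^2$. Give the conditions independent uniform labels in $\{1,\dots,B\}$, independently of $F$. Let $R_i$ be the set with labels below $i$, and let

$$a_i=\frac1n\sum_xE\big[H(F_x\mid F_{R_i\setminus\{x\}})\big],$$

where the expectation is over the labels. The $a_i$ are nonincreasing and lie in $[0,1]$, so $a_i-a_{i+1}\le1/\ell$ for some $i\le\ell$. Let $R=R_i$, and let $J$ be the set with label $i$. Then $E|R|\le n/\ell$.

By the chain rule,

$$\Delta:=\sum_{x\in J}H(F_x|F_R)-H(F_J|F_R)\le\sum_{x\in J}\big[H(F_x|F_R)-H(F_x|F_{(R\cup J)\setminus\{x\}})\big].$$

The sets $R_i\setminus\{x\}$ and $R_{i+1}\setminus\{x\}$ do not depend on the label of $x$. Therefore

$$E[\Delta]\le\frac nB(a_i-a_{i+1})\le\frac{n}{B\ell}.$$

**Step 3: The uncertain conditions span few edges.** Fix $R$, $J$ and the value of $F_R$. The conditional distribution of $F$ is again a population on $S$. Let $D$ be the relative entropy of the conditional distribution of $F_J$ with respect to the product of its marginals. The average of $D$ over $F_R$ is $\Delta$.

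Following Marton (1986), couple $F_J$ with independent signs $Q_x$ having those marginals, using a maximal coupling for one coordinate at a time. Pinsker's inequality, Jensen's inequality and the chain rule give

$$\sum_{x\in J}P(F_x\ne Q_x)^2\le D/2.$$

Call $x\in J$ *bad* if $P(F_x\ne Q_x)>\kappa$. Averaged over the labels and $F_R$, the number of bad conditions is at most $n/(2B\ell\kappa^2)$. By Step 1, the members of $N\cap J$ that are not bad span at most $C_0n$ edges.

It remains to count the edges of $J$ at bad conditions. By Chebyshev's inequality, a given condition has more than $2d/B$ neighbors in $J$ with probability at most $B/d$. Such conditions account for at most $nB$ edges in expectation. Every other bad condition accounts for at most $2d/B$ edges. Thus

$$E[e(N\cap J)]\le(C_0+B)n+\frac{nd}{B^2\ell\kappa^2}.$$

The set $N$ is determined by $R$ and $F_R$, and is disjoint from $R$. Given these, the conditions outside $R$ fall in $J$ independently, each with probability at least $1/B$. Hence

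$$E[e(N)]\le B^2E[e(N\cap J)]\le B^2(C_0+B)n+\frac{nd}{\ell\kappa^2}. \tag{11}$$

**Step 4: A set with few edges has density at most about $1/q$.** Let $\rho=|N|/n$. There are $kn/q$ lines, each edge lies in exactly one, and a line contains on average $q\rho$ members of $N$. When $\rho>1/q$, convexity gives

$$e(N)\ge\frac{kn}{q}\cdot\frac{q\rho(q\rho-1)}2\ge\frac{nd}{2}(\rho-1/q)^2.$$

Combining this with (11),

$$E\Big[\frac{|R|}{n}+\max(0,\rho-1/q)\Big]\le\frac1\ell+\Big(\frac{2}{\ell\kappa^2}+\frac{2B^2(C_0+B)}{d}\Big)^{1/2}.$$

Choose $\ell$, and then $k$, so large that the right-hand side is at most $\delta$. These choices do not depend on $S$ or on the population. For some value of $R$, the conditional expectation of the bracket is then at most $\delta$. That set satisfies $|R|\le\delta n$ and $E|N|\le(1/q+\delta)n$. □
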